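\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\amin}{a_{\min}}
\newcommand{\amax}{a_{\max}}
\newcommand{\osc}{\operatorname{osc}}

\title{Distributed Circumnavigation with Dynamic Spacing under Heterogeneous
Speed Limits: The Optimal Settling-Time Ratio of Monotone Local Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Circumnavigation under Heterogeneous Speed Limits}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A team that surrounds a target should reach its formation quickly, even if some
of its robots are slow. Yao, Luo, Lu and Xiao proved that a linear
nearest-neighbour law converges exponentially to a spacing determined by the
robots' utilities. We give a continuous law that uses the same neighbour data,
respects individual limits on the cylindrical velocity components, and reaches
this formation in finite time when the utilities are constant and the initial
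angles distinct. If the angular speed limits lie in a known range of ratio
$\kappa$, the settling time is at most $R^*(\kappa)$ times the centralized
minimum time, plus any prescribed $\varepsilon>0$, for all team sizes and all
positive utilities. The factor $R^*(\kappa)$ is given by a variational formula.
It equals $2\sqrt\kappa-1$ for $\kappa\le4$ and is asymptotic to
$\sqrt{\log_2\kappa}\,2^{\sqrt{2\log_2\kappa}}$. No smaller factor is possible
for memoryless laws that are monotone in the two adjacent gaps and otherwise use
only the local utilities and the robot's own speed limit.
\end{abstract}

\section{Introduction}

In \emph{circumnavigation control}, a group of robots has to move onto a circle
around a target, spread out along it and rotate at a given angular speed. When
that speed is zero, one speaks of \emph{circular formation control}. If the
purpose is to trap the target, the time needed to establish the formation
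matters as much as its final shape.

Most results on these problems concern stability. Franchi, Stegagno and Oriolo
\cite{franchi} treat equal spacing in 3D, including collision avoidance. Wang,
Xie and Cao \cite{wxc} obtain any prescribed spacing on a circle with order
preservation. Our starting point is Theorem~1 of Yao, Luo, Lu and Xiao
\cite{yao}, where the spacing is determined by the \emph{utilities} of the robots
and is approached exponentially in 3D. That theorem imposes no speed limits, and
for a fixed gain its rate deteriorates as the team grows. Different maximum
speeds are handled by Song et al.\ \cite{song}, who drive sensors on a circle to
an optimal coverage configuration with saturated inputs, and by \cite{wsl} for
double integrators. Minimum time has been studied for consensus and rendezvous.
The sign law of Cort\'es \cite{cortes} reaches scalar consensus in half the
initial spread, which is optimal when all agents have unit speed. The methods of
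\cite{nb,hu} compute an optimal meeting point by exchanging and storing
auxiliary variables. We know of no result that determines how much time a
memoryless local law must lose to a central planner when the speed limits differ.

Different limits create a specific difficulty. A slow robot may be drawn in the
wrong direction by a faster neighbour. It then has to undo that motion, and
meanwhile it misleads a still slower robot. Our algorithm limits this cascade by
rounding each speed limit down to one of finitely many levels.

There are two main contributions. Both concern constant utilities and angular
speed limits in a known range $[\amin,\amax]$, with $\kappa=\amax/\amin$. First,
the exponential convergence in \cite{yao} is strengthened to exact convergence,
under the speed limits, by time $R^*(\kappa)T^*+\varepsilon$
(Theorem~\ref{th:upper}). Here $T^*$ is the centralized minimum time from the
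same initial state, and the bound is uniform in the number of robots and in
their utilities. Second, the factor $R^*(\kappa)$ is exactly optimal, for every
$\kappa$, among the monotone local laws of Definition~\ref{def:law}
(Theorem~\ref{th:lower}). This class contains the law of \cite{yao}, with any
gain, once it is clipped at the speed limits. We also show that the same time
bound is compatible with collision avoidance for robots of positive size, if the
initial and desired gaps are wide enough (Theorem~\ref{th:safe}). Continuously
varying utilities are tracked to any prescribed accuracy under a speed margin
(Theorem~\ref{th:vary}).

Section~\ref{sec2} formulates the problem. Section~\ref{sec3} presents the
algorithm and proves these four theorems. Section~\ref{sec4} evaluates
$R^*(\kappa)$, and Section~\ref{sec5} concludes.

\section{Problem Formulation}\label{sec2}

We use the model of \cite{franchi,yao}. The robots $r_1,\dots,r_n$, $n\ge2$, obey
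$\dot{\mathbf p}_i=\mathbf u_i$ in $\mathbb R^3$. A frame with known origin
$\mathbf p_b(t)$ and orientation $\Theta(t)$ is attached to the target, and
$(\rho_i,\varphi_i,z_i)$ are the cylindrical coordinates of $r_i$ in this frame.
While $\rho_i>0$, the Jacobian $\mathbf J_i$ of the cylindrical coordinate map is
invertible, and the input
\[
\mathbf u_i=\dot{\mathbf p}_b+\Theta\bigl(\mathbf J_i^{-1}\mathbf v_i
-\dot\Theta^T(\mathbf p_i-\mathbf p_b)\bigr)
\]
gives $(\dot\rho_i,\dot\varphi_i,\dot z_i)^T=\mathbf v_i$. We therefore design
these three rates directly, subject to
\begin{equation}\label{eq:limits}
|\dot\varphi_i|\le a_i,\qquad |\dot\rho_i|\le c_i,\qquad |\dot z_i|\le c_i .
\end{equation}
These limits refer to motion relative to the target frame. We assume
$0<\amin\le a_i\le\amax$ and $c_i\ge c_{\min}>0$, where the three bounds are known
at design time, and we put $\kappa=\amax/\amin$.

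Initially $\rho_i>0$ and the angles are distinct. We regard the angles as real
numbers and label the robots so that
$\varphi_1<\dots<\varphi_n<\varphi_1+2\pi$. The cyclic predecessor and successor
of $i$ are $i^-$ and $i^+$. The gaps are $\Delta_i=\varphi_{i+1}-\varphi_i$ for
$i<n$ and $\Delta_n=\varphi_1+2\pi-\varphi_n$.

Each robot has a utility $\mu_i>0$, which is constant except in
Theorem~\ref{th:vary}. The desired spacing is that of Formation Guideline~1 in
\cite{yao}:
\begin{equation}\label{eq:f}
f_i=\frac{2\pi w_i}{w_1+\dots+w_n},\qquad w_i=\mu_i+\mu_{i^+}.
\end{equation}
The robots know neither $n$ nor the $f_i$.

\begin{definition}[Settling Time]
Let $\rho^*>0$ and $|\omega^*|\le\amin$. The settling time $T\in[0,\infty]$ of a
motion is the infimum of the times after which
\begin{equation}\label{eq:goal}
\rho_i=\rho^*,\quad \Delta_i=f_i,\quad \dot\varphi_i=\omega^*,\quad z_i=0
\qquad(i=1,\dots,n)
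\end{equation}
hold permanently. The centralized minimum time $T^*$ is the least settling time
of a motion that has the given initial state and satisfies \eqref{eq:limits}.
\end{definition}

The condition on $\omega^*$ says that the slowest admissible robot can keep up
with the rotation. We next specify the laws among which optimality is sought.

\begin{definition}[Monotone Local Law]\label{def:law}
An angular control law is a monotone local law if it has the form
\[
\dot\varphi_i=F(\Delta_{i^-},\Delta_i;\,\mu_{i^-},\mu_i,\mu_{i^+},a_i)
\]
with one function $F$ for all teams, where
\begin{enumerate}
\item[(i)] $|F|\le a_i$;
\item[(ii)] $F$ is nonincreasing in $\Delta_{i^-}$ and nondecreasing in
$\Delta_i$;
\item[(iii)] $F=\omega^*$ whenever $\Delta_{i^-}/w_{i^-}=\Delta_i/w_i$.
\end{enumerate}
The function $F$ may depend on $\amin$, $\amax$ and $\omega^*$. If it is
discontinuous, Carath\'eodory, Filippov and Krasovskii solutions are all
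admitted.
\end{definition}

The law of \cite{yao} is
$\dot\varphi_i=\omega^*+k_\varphi(\bar\varphi_i-\varphi_i)$, where
\[
\bar\varphi_i-\varphi_i=\frac{w_{i^-}\Delta_i-w_i\Delta_{i^-}}{w_{i^-}+w_i}.
\]
It satisfies (ii) and (iii), and it also satisfies (i) after clipping to
$[-a_i,a_i]$.

\begin{definition}[Speed Ladder]\label{def:ladder}
A ladder is a sequence $b=(b_0,\dots,b_m)$ with $m\ge1$ and
$0<b_0\le\dots\le b_m$. With $A_j=b_{j+1}/b_j$, put
\begin{equation}\label{eq:R}
R(b)=1+\sum_{j=0}^{m-1}(A_j-1)\prod_{l<j}\frac{2A_l}{1+A_l},
\qquad R^*(\kappa)=\inf_{b:\ b_m/b_0=\kappa}R(b).
\end{equation}
\end{definition}

The infimum ranges over ladders of all lengths. Since $R(b)$ is nondecreasing in
each $A_j\ge1$, replacing every $A_j$ by $A_j^x$ with $0\le x\le1$ shows that
$R^*$ is nondecreasing.

\section{Utility-based Control Algorithm under Speed Limits}\label{sec3}

Fix a ladder with $b_0=\amin$ and $b_m=\amax$, and a gain $k\ge16$. The
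\emph{level} of $r_i$ is the largest $l\le m-1$ with $b_l\le a_i$, and its
\emph{rounded speed} is $\hat a_i=b_l$. Thus $b_l\le a_i\le b_{l+1}$. Define
$\sigma(x)=\operatorname{sgn}(x)\min\{1,k\sqrt{|x|}\}$ and the error signal
\begin{equation}\label{eq:e}
e_i=\frac{\bar\varphi_i-\varphi_i}{\Delta_{i^-}\Delta_i}
=\frac1{w_{i^-}+w_i}\left(\frac{w_{i^-}}{\Delta_{i^-}}-\frac{w_i}{\Delta_i}\right).
\end{equation}
The proposed control law is
\begin{align}
\dot\varphi_i&=\bigl(1-|\sigma(e_i)|\bigr)\,\omega^*+\sigma(e_i)\,\hat a_i,
\label{eq:law}\\
\dot\rho_i&=c_i\,\sigma(\rho^*-\rho_i),\qquad \dot z_i=-c_i\,\sigma(z_i).
\label{eq:law2}
\end{align}
Because $|\omega^*|\le\hat a_i$, the right-hand side of \eqref{eq:law} is
nondecreasing in $e_i$ and lies in $[-\hat a_i,\hat a_i]$. Hence \eqref{eq:law}
is a continuous monotone local law, and \eqref{eq:limits} holds. The fractional
power is a standard means of obtaining finite-time convergence \cite{bhat}.

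\smallskip\noindent\textbf{Notations.}
Let $\xi_i=f_1+\dots+f_{i-1}$, $y_i=\varphi_i-\xi_i$ and
$\osc y=\max_iy_i-\min_iy_i$. Then $y_{i^+}-y_i=\Delta_i-f_i$ for every $i$, so
the spacing is correct exactly when $\osc y=0$. While all gaps are positive,
$\osc y<2\pi$. Let $\psi$ be the even $2\pi$-periodic function equal to
$x(2\pi-x)$ on $[0,2\pi]$, and write $\psi_{ij}=\psi(\xi_i-\xi_j)\in[0,\pi^2]$.
Put $\alpha=2/k\le1/8$. For a ladder $b$, define
\begin{equation}\label{eq:H}
H_m=b_m,\qquad H_j=(1-\theta_j)b_{j+1}+\theta_jH_{j+1},\qquad
\theta_j=\frac{2b_j}{b_j+b_{j+1}}\in(0,1].
\end{equation}
Then $H_{m-1}=b_m$ and
$H_j/b_j-1=A_j-1+\frac{2A_j}{1+A_j}(H_{j+1}/b_{j+1}-1)$, so that $H_0=b_0R(b)$.

We repeatedly use the fact that a maximum of finitely many locally Lipschitz
functions has, at almost every time, the same derivative as each function
attaining it. Differential inequalities are meant almost everywhere.

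\begin{lemma}\label{lem:central}
Let $T^*_\varphi=\max_{i,j}(y_i(0)-y_j(0))/(a_i+a_j)$. Then
$T^*_\varphi<\pi/\amin$, and some $y^*$ satisfies
$|y_i(0)-y^*|\le a_iT^*_\varphi$ for all $i$. Moreover,
\[
T^*=\max\Bigl\{T^*_\varphi,\ \max_i\frac{|\rho_i(0)-\rho^*|}{c_i},\
\max_i\frac{|z_i(0)|}{c_i}\Bigr\}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $\osc y<2\pi$. The intervals
$[y_i(0)-a_iT^*_\varphi,\,y_i(0)+a_iT^*_\varphi]$ meet pairwise, so they have a
common point $y^*$. The displayed maximum is a lower bound for $T^*$ by
\eqref{eq:limits}. It is attained by moving $(\rho_i,y_i,z_i)$ to
$(\rho^*,y^*,0)$ at constant velocity and then rotating at speed $\omega^*$. \qed
\end{proof}

The next lemma locates robots whose error is bounded away from zero,
independently of $n$. We use it in a discrete form of the two-point maximum
principle for parabolic equations; see \cite{ac} for that method.

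\begin{lemma}\label{lem:touch}
Suppose that all gaps are positive, $0<\gamma<1/(2\pi)$ and $i\ne j$. If $i$
maximizes $l\mapsto y_l-\gamma\psi_{lj}$, then $e_i\le-\gamma/4$. If $i$
minimizes $l\mapsto y_l+\gamma\psi_{lj}$, then $e_i\ge\gamma/4$.
\end{lemma}

\begin{proof}
Let $x\in(0,2\pi)$ be congruent to $\xi_i-\xi_j$. Then
$[x-f_{i^-},x+f_i]\subset[0,2\pi]$, so $\psi_{i^+j}-\psi_{ij}=f_iu$ and
$\psi_{ij}-\psi_{i^-j}=f_{i^-}u'$, where $u=2\pi-2x-f_i$ and
$u'=2\pi-2x+f_{i^-}$ lie in $[-2\pi,2\pi]$. Maximality at $i$ gives
\begin{equation}\label{eq:test}
\Delta_i\le f_i(1+\gamma u),\qquad \Delta_{i^-}\ge f_{i^-}(1+\gamma u').
\end{equation}
The value of \eqref{eq:e} is unchanged if $w$ is replaced by $f$. Therefore
\[
e_i\le\frac1{f_{i^-}+f_i}\Bigl(\frac1{1+\gamma u'}-\frac1{1+\gamma u}\Bigr)
=\frac{-\gamma}{(1+\gamma u)(1+\gamma u')}\le-\frac\gamma4 .
\]
For the second claim, replace $\gamma$ by $-\gamma$ and reverse the
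inequalities. \qed
\end{proof}

\begin{theorem}\label{th:upper}
For every team and initial state as in Section~\ref{sec2}, the system
\eqref{eq:law}--\eqref{eq:law2} has a unique solution on $[0,\infty)$. It
satisfies \eqref{eq:limits}, keeps all $\Delta_i$ and $\rho_i$ positive, and has
settling time
\begin{equation}\label{eq:main}
T\le R(b)\,T^*+\varepsilon_k,\qquad
\varepsilon_k=\frac{23}{k\amin}+\frac2{k^2c_{\min}}.
\end{equation}
The spacing and the angular speeds are also exact for all
$t\ge\pi/\amin+\varepsilon_k$. For every $\varepsilon>0$, one can choose $b$ and
$k$, depending only on $\amin,\amax,c_{\min}$ and $\varepsilon$, so that
\begin{equation}\label{eq:main2}
T\le R^*(\kappa)\,T^*+\varepsilon
\end{equation}
for all these teams and initial states.
\end{theorem}

\begin{proof}
\emph{Step 1: existence and order.}
The equations \eqref{eq:law2} are scalar and decoupled. Each error decreases in
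magnitude at rate $c_i$ until it is at most $1/k^2$. From then on its square root
decreases at rate $c_ik/2$ until it vanishes. So $\rho_i$ and $z_i$ move
monotonically and settle by time $T^*+2/(k^2c_{\min})$.

The right-hand side of \eqref{eq:law} is continuous and bounded where the gaps
are positive. If $i$ minimizes $\Delta_l/w_l$, then $e_i\le0\le e_{i^+}$. Hence
$\dot\varphi_i\le\omega^*\le\dot\varphi_{i^+}$ and $\dot\Delta_i\ge0$. Thus
$\min_l\Delta_l/w_l$ is nondecreasing, the gaps stay bounded away from zero, and
solutions exist for all time. For two solutions $\varphi$ and $\tilde\varphi$,
property (ii) shows that $\max_i(\varphi_i-\tilde\varphi_i)$ is nonincreasing.
This gives uniqueness. In particular, once $\osc y=0$, the team rotates rigidly
at speed $\omega^*$.

\emph{Step 2: an envelope.}
Write $\tau=T^*_\varphi$ and rotate the frame so that $y^*=0$. For $0\le l<m$ put
$U_l(t)=b_{l+1}\tau+b_lt$. These functions are nondecreasing in $l$. By
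Lemma~\ref{lem:central}, a robot of level $l$ satisfies $|y_i(t)|\le U_l(t)$.

Let $L_l(t)=H_l\tau-b_lt$. By \eqref{eq:H}, the three lines $U_l$, $L_l$ and
$L_{l+1}$ meet at the time
\[
t_l=\frac{(H_l-b_{l+1})\tau}{2b_l}=\frac{(H_{l+1}-b_{l+1})\tau}{b_l+b_{l+1}} .
\]
We have $t_{m-1}=0$. For $1\le l<m$, the decreasing function $L_l-U_{l-1}$ is
nonnegative at $t_l$ and zero at $t_{l-1}$, so $t_l\le t_{l-1}$. Put
$t_{-1}=\infty$ and define a continuous function $E$ by $E=L_l$ between $t_l$ and
$t_{l-1}$. Then $E(0)=\amax\tau$. Since $L_0(t_0)\ge0$, the zero of $L_0$ lies on
the last piece, so $E(R(b)\tau)=0$. On the piece with index $l\ge1$ we have
$E\ge U_{l-1}$, so a robot with $|y_i|>E$ has level at least $l$. Consequently,
on every piece,
\begin{equation}\label{eq:key}
|y_i(t)|>E(t)\quad\Longrightarrow\quad \hat a_i\ge-\dot E(t).
\end{equation}

\emph{Step 3: approach to the formation.}
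We claim that $\osc y\le2\pi^2\alpha$ at some time in $[0,R(b)\tau]$. Suppose
otherwise, and consider on this interval
\[
Z=\max_{i,j}\bigl[y_i+\alpha(y_i-y_j)-(1+\alpha)\alpha^2\psi_{ij}\bigr].
\]
Taking $y_i$ largest and $y_j$ smallest shows that $Z>\max_ly_l$. Hence every
maximizing pair $(i,j)$ has $i\ne j$. In such a pair, $i$ maximizes
$y_l-\alpha^2\psi_{lj}$. Lemma~\ref{lem:touch} gives $e_i\le-1/k^2$, so
$\dot y_i=-\hat a_i$. Also, $j$ minimizes $y_l+(1+\alpha)\alpha\psi_{li}$, and
$(1+\alpha)\alpha\le9/64<1/(2\pi)$. Thus $e_j>0$ and
$\dot y_j\ge\omega^*\ge\dot y_i$. It follows that $\dot Z\le-\hat a_i$.

A maximizing pair also satisfies $y_i\ge Z-2\pi\alpha$. So
$Z(0)\le E(0)+2\pi\alpha$, and \eqref{eq:key} gives $\dot Z\le\dot E$ whenever
$Z>E+2\pi\alpha$. Hence $\max_ly_l\le Z\le E+2\pi\alpha$ on the whole interval.
The same argument applies to $-y$, with the two parts of Lemma~\ref{lem:touch}
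interchanged. At time $R(b)\tau$ we obtain
$\osc y\le4\pi\alpha<2\pi^2\alpha$, a contradiction.

\emph{Step 4: exact convergence.}
For a Lipschitz function $\beta(t)\in[0,\alpha]$, let
\begin{equation}\label{eq:D}
D=\max_{i,j}\bigl[y_i-y_j-\beta^2\psi_{ij}\bigr]\ge0 .
\end{equation}
If $D>0$ and $\beta>0$, a maximizing pair has $i\ne j$, and
Lemma~\ref{lem:touch} gives $\sigma(e_i)\le-\beta/\alpha$ and
$\sigma(e_j)\ge\beta/\alpha$. By monotonicity of \eqref{eq:law} in $\sigma$,
\begin{equation}\label{eq:pair}
\dot\varphi_i-\dot\varphi_j\le-(\hat a_i+\hat a_j)\beta/\alpha .
\end{equation}
So $\dot D\le-2\amin\beta/\alpha+2\pi^2\beta|\dot\beta|$ in this case.

Start at any time $t'$ and keep $\beta=\alpha$. Then $D$ reaches zero within time
$\osc y(t')/(2\amin)$. Next, decrease $\beta$ to zero at rate
$\amin/(\pi^2\alpha)$, which takes time $\pi^2\alpha^2/\amin$. During this period
$D$ remains zero, so at its end $\osc y=0$. The angular variables therefore
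settle by time
\[
t'+\frac{\osc y(t')}{2\amin}+\frac{\pi^2\alpha^2}{\amin}.
\]
Note that $\pi^2\alpha(1+\alpha)<23/k$. The choice $t'=0$ gives the bound
$\pi/\amin+\varepsilon_k$. The time found in Step~3 gives
$R(b)T^*_\varphi+23/(k\amin)$. Together with Step~1,
\[
T\le\max\{R(b)T^*_\varphi,\,T^*\}+\varepsilon_k,
\]
which implies \eqref{eq:main}. Finally, choose $b$ with
$R(b)\le R^*(\kappa)+\varepsilon\amin/(2\pi)$ and $k$ with
$\varepsilon_k\le\varepsilon/2$. As $T^*_\varphi<\pi/\amin$, the last display
yields \eqref{eq:main2}. \qed
\end{proof}

\begin{remark}
The proof uses only that the weights $w_i$ are positive. It therefore also covers
Formation Guideline~2 of \cite{yao}, for which $w_i=\mu_i$. The law has no
memory, so the theorem applies afresh after each jump of piecewise constant
utilities. The same holds when a robot leaves, or joins at an unoccupied angle.
No retuning is needed.
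\end{remark}

It is natural to ask whether another law could have a smaller factor. It might
use different speeds in the two directions, or adapt its speed to the gaps and
utilities. The following theorem excludes this.

\begin{theorem}\label{th:lower}
Fix $\amin$, $\amax$, $\omega^*$ and $0\le R<R^*(\kappa)$. There is an
$\varepsilon>0$ with the following property. For every monotone local law there
are a team and an initial state on the desired circle from which every solution
has $T\ge RT^*+\varepsilon$. Hence $R^*(\kappa)$ is the least factor for which
monotone local laws can achieve \eqref{eq:main2} with arbitrarily small
$\varepsilon$.
\end{theorem}

The proof uses Ramsey's theorem \cite{ramsey}: for all $M$ and $c$ there is an
$N$ such that any colouring of the triples of an $N$-element set with $c$ colours
has an $M$-element subset whose triples share one colour. It serves to make the
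utilities useless as identifiers, an idea familiar from distributed computing
\cite{ns}.

\begin{proof}
Rescale time so that $\amin=1$. Fix $R<R_1<R^*(\kappa)$ and put
$B=\kappa(1+2R_1)$ and $C=3B+2R_1$. Choose $m$ large and then $\eta\in(0,1/2]$
small, so that $\zeta=(1+\eta)\kappa^{1/m}$ satisfies
\begin{equation}\label{eq:choice}
1-\zeta R_1/R^*(\kappa)>mC\eta .
\end{equation}
The numbers $g_j=\kappa^{j/m}$, $0\le j\le m$, are called grid speeds. Let $N$ be
given by Ramsey's theorem for $M=m+3$ and
$c=(\lfloor2\kappa/\eta\rfloor+1)^{2m+2}$. Put
$\mathcal U=\{\eta,\eta^2,\dots,\eta^N\}$ and $\delta=\eta^{N+1}/5$. None of
these choices depends on the law. Now let $F$ be a monotone local law, and write
$s_i=\Delta_i/w_i$.

\emph{Step 1: a window in which $F$ is almost a relay.}
A \emph{type} is a tuple $\iota=(\mu^-,\mu,\mu^+,a)$, where $\mu^->\mu>\mu^+$
belong to $\mathcal U$ and $a$ is a grid speed. Write $w^-=\mu^-+\mu$ and
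$w=\mu+\mu^+$. For $I=[s,s']\subset[1/2,1]$ define
\[
P_\iota(I)=F(w^-s,ws';\iota)-\omega^*,\qquad
Q_\iota(I)=\omega^*-F(w^-s',ws;\iota).
\]
By (i)--(iii), these numbers are nonnegative, their sum is at most $2a$, and they
do not increase when $I$ shrinks.

Start with $J=[1/2,1]$. Suppose that passing to some closed subinterval
$I\subset J$ with $|I|\ge\delta|J|$ lowers one of the $P_\iota$ or $Q_\iota$ by
more than $\eta$. Then replace $J$ by $I$, and repeat. Each replacement lowers
$\sum_\iota(P_\iota+Q_\iota)$ by more than $\eta$, so there are at most
$K=2\kappa(m+1)N^3/\eta$ replacements. The final interval has
$|J|\ge\delta^K/2$.

Colour each triple in $\mathcal U$ by the values $\lfloor P_\iota(J)/\eta\rfloor$
and $\lfloor Q_\iota(J)/\eta\rfloor$ at all grid speeds. Take a monochromatic
subset $\nu_{-1}>\nu_0>\dots>\nu_{m+1}$. For types formed from this subset, the
positive numbers
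\[
P(a)=\eta\bigl(\lfloor P_\iota(J)/\eta\rfloor+1\bigr),\qquad
Q(a)=\eta\bigl(\lfloor Q_\iota(J)/\eta\rfloor+1\bigr)
\]
depend only on $a$, and $P(a)+Q(a)\le2a+2\eta$. Consider a robot of such a type
with $s_{i^-}$ and $s_i$ in the interior of $J$. By (ii) and the choice of $J$,
\begin{equation}\label{eq:relay}
\begin{aligned}
&-Q(a)\le\dot\varphi_i-\omega^*\le P(a),\\
&\dot\varphi_i-\omega^*\ge P(a)-2\eta &&\text{if } s_i-s_{i^-}>\delta|J|,\\
&\dot\varphi_i-\omega^*\le-Q(a)+2\eta &&\text{if } s_{i^-}-s_i>\delta|J|.
\end{aligned}
\end{equation}
Each bound holds on an open set of states, so it is valid for all the admitted
notions of solution.

Put $P_j=\min_{l\ge j}P(g_l)$, $Q_j=\min_{l\ge j}Q(g_l)$ and $h_j=(P_j+Q_j)/2$.
These sequences are positive and nondecreasing, and $h_j\le(1+\eta)g_j$.

\emph{Step 2: the team.}
Take two blocks of $m+3$ consecutive robots and one extra robot. In each block,
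number the robots $-1,0,\dots,m+1$ counter-clockwise and give robot $j$ the
utility $\nu_j$. For $0\le j\le m$, give robot $j$ of the first block a grid speed
$a\ge g_j$ with $Q(a)=Q_j$; then $P(a)\ge P_j$. Give robot $j$ of the second block
a grid speed $a\ge g_j$ with $P(a)=P_j$; then $Q(a)\ge Q_j$. All other robots
have speed limit $1$.

Let $\lambda$ be the midpoint of $J$. The utilities in the blocks sum to at most
$2<\pi/\lambda$. We can therefore give the extra robot a positive utility that
makes the total $\pi/\lambda$. Then $f_i=\lambda w_i$ for all $i$.

Put $\tau=\eta^N|J|/(5B)$ and use the rescaled variables
$x_i(t)=y_i(\tau t)/\tau-\omega^*t$. For $0\le j\le m$, start robot $j$ of the
first block at $x=g_j$ and robot $j$ of the second block at $x=-g_j$. Start all
other robots at $x=0$. Since $|\dot x_i|\le2\kappa$, we have $|x_i|\le B$ on
$[0,R_1]$. As $w_i\ge\eta^N$,
\[
|s_i-\lambda|=\tau|x_{i^+}-x_i|/w_i\le2|J|/5 .
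\]
So the initial gaps are positive, and \eqref{eq:relay} applies throughout
$[0,R_1]$. Since $|y_i(0)|\le a_i\tau$, Lemma~\ref{lem:central} gives
$T^*\le\tau$.

A robot $r_i$ numbered $0,\dots,m$ in either block has $w_i\le\eta w_{i^-}$ and
$w_i\le1$. If $x_{i^+}-x_i>3B\eta$, then
\[
s_i-s_{i^-}=\frac\tau{w_i}\Bigl[x_{i^+}-x_i-\frac{w_i}{w_{i^-}}(x_i-x_{i^-})\Bigr]
>\tau B\eta=\delta|J| .
\]
Likewise $x_{i^+}-x_i<-3B\eta$ implies $s_{i^-}-s_i>\delta|J|$. Let $X_j$ be the
variable $x$ of robot $j$ in the first block. By \eqref{eq:relay}, for
$0\le j\le m$,
\begin{equation}\label{eq:chain}
X_j(0)=g_j,\qquad \dot X_j\ge-Q_j,\qquad
\dot X_j\ge P_j-2\eta\ \text{ if } X_{j+1}-X_j>3B\eta .
\end{equation}
Let $X'_j$ be the variable $-x$ of robot $j$ in the second block. These variables
satisfy \eqref{eq:chain} with $P$ and $Q$ interchanged.

\emph{Step 3: the cascade.}
Define $t_m=0$ and
\begin{gather*}
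t_j=\frac{g_{j+1}-g_j+2h_{j+1}t_{j+1}}{P_j+Q_{j+1}}\qquad(0\le j<m),\\
\Lambda_j(t)=\min\{g_j+P_jt,\ g_j+2h_jt_j-Q_jt\}\qquad(0\le j\le m).
\end{gather*}
The function $\Lambda_j$ rises until $t_j$ and falls afterwards. We show by
downward induction that
\begin{equation}\label{eq:tent}
X_j\ge\Lambda_j-(m-j)C\eta\quad\text{on }[0,R_1].
\end{equation}
For $j=m$ this follows from $\dot X_m\ge-Q_m$. Let $j<m$ and
$t\le\min\{t_j,R_1\}$. Then $g_j+P_jt\le\Lambda_{j+1}(t)$. For the first branch of
$\Lambda_{j+1}$ this follows from $g_j\le g_{j+1}$ and $P_j\le P_{j+1}$, and for
the second from the definition of $t_j$. Put $u=g_j+P_jt-X_j$, so that $u(0)=0$.
If $u>(m-j-1)C\eta+3B\eta$, the induction hypothesis gives $X_{j+1}-X_j>3B\eta$,
and so $\dot u\le2\eta$. Therefore
\[
u\le(m-j-1)C\eta+3B\eta+2\eta R_1=(m-j)C\eta .
\]
After $t_j$ we have $\dot X_j\ge-Q_j=\dot\Lambda_j$. This proves \eqref{eq:tent}.

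Define $t'_j$ and $\Lambda'_j$ by interchanging $P$ and $Q$. Then $X'_j$ satisfies
the analogue of \eqref{eq:tent}. Put $G_j=g_j+2h_j\sqrt{t_jt'_j}$. The sum
$\Lambda_0+\Lambda'_0$ is the minimum of
\[
2+2h_0t,\qquad 2+2h_0t_0,\qquad 2+2h_0t'_0,\qquad 2+2h_0(t_0+t'_0-t).
\]
Using $t_0+t'_0\ge2\sqrt{t_0t'_0}$, we obtain
\begin{equation}\label{eq:gap}
X_0(R_1)+X'_0(R_1)\ge2\min\{1,\,G_0-h_0R_1\}-2mC\eta .
\end{equation}

\emph{Step 4: comparison with a ladder.}
The denominators of $t_j$ and $t'_j$ have arithmetic mean $h_j+h_{j+1}$. Apply the
arithmetic--geometric mean inequality to them, and the Cauchy--Schwarz inequality
to the numerators. This gives $\sqrt{t_jt'_j}\ge(G_{j+1}-g_j)/(h_j+h_{j+1})$, that
is,
\[
G_j\ge(1-\theta_j)g_j+\theta_jG_{j+1},\qquad
\theta_j=\frac{2h_j}{h_j+h_{j+1}}\in(0,1].
\]
Put $h_{m+1}=(1+\eta)\kappa$, and let $H_j$ be given by \eqref{eq:H} for the
ladder $h=(h_0,\dots,h_{m+1})$. We have $\zeta G_m\ge h_{m+1}=H_m$ and
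$\zeta g_j\ge h_{j+1}$. Downward induction gives $\zeta G_j\ge H_j$. Since
$h_{m+1}/h_0\ge\kappa$ and $R^*$ is nondecreasing,
\[
\zeta G_0\ge h_0R(h)\ge h_0R^*(\kappa).
\]
Together with $G_0\ge1$ and \eqref{eq:choice}, this yields
\[
\min\{1,\,G_0-h_0R_1\}\ge1-\zeta R_1/R^*(\kappa)>mC\eta .
\]
By \eqref{eq:gap}, the two robots numbered $0$ have different values of $y$ at
time $R_1\tau$. Hence $T\ge R_1\tau\ge RT^*+(R_1-R)\tau$. Finally,
$\tau\ge\eta^N\delta^K/(10B)$, and this bound does not depend on $F$. \qed
\end{proof}

\begin{remark}
The teams in this proof have very unequal utilities, chosen independently of the
speed limits. Theorem~\ref{th:lower} thus concerns the worst case over all teams.
If utilities are required to be proportional to speed limits,
Theorem~\ref{th:upper} still holds, but we do not claim that its factor is optimal
for that subfamily.
\end{remark}

Order preservation prevents collisions only between point robots. Robots of
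positive size, which \cite{yao} leaves for future work, can be protected by
changing the error signal.

\begin{theorem}\label{th:safe}
Let $\Delta_{\rm s}>0$ satisfy $\Delta_{\rm s}<\Delta_i(0)$ and
$\Delta_{\rm s}\le(1-16/k)f_i$ for all $i$. In the last expression of
\eqref{eq:e}, replace each gap $x$ by $\Gamma(x)=\min\{x,k(x-\Delta_{\rm s})\}$.
Then the solution is global and unique, and it satisfies \eqref{eq:limits} and the
time bounds of Theorem~\ref{th:upper}. At all times $\Delta_i>\Delta_{\rm s}$ and
\[
\|\mathbf p_i-\mathbf p_j\|>2\rho_{\min}\sin(\Delta_{\rm s}/2)\qquad(i\ne j),
\]
where $\rho_{\min}=\min\{\rho^*,\rho_1(0),\dots,\rho_n(0)\}$.
\end{theorem}

\begin{proof}
The function $\Gamma$ is increasing and vanishes at $\Delta_{\rm s}$. Step~1 of
the proof of Theorem~\ref{th:upper} now shows that $\min_l\Gamma(\Delta_l)/w_l$ is
nondecreasing. This gives $\Delta_i>\Delta_{\rm s}$ and global existence, and
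uniqueness follows as before.

We have $\Gamma(x)=x$ whenever $(1-1/k)x\ge\Delta_{\rm s}$, and in particular for
$x\ge(1-15/k)f_i$. So the desired formation still rotates rigidly.
Lemma~\ref{lem:touch} was used only for $\gamma\le(1+\alpha)\alpha$, and then
$2\pi\gamma<15/k$. Its proof needs only the monotonicity of $e_i$ in the gaps and
the value of $e_i$ at the comparison gaps in \eqref{eq:test}, with either sign of
$\gamma$. Both are unchanged, so Steps~2--4 apply as written.

Finally, all radii stay at least $\rho_{\min}$. The angle $\vartheta$ between two
robots lies in $(\Delta_{\rm s},2\pi-\Delta_{\rm s})$, and their squared distance
is at least $4\rho_i\rho_j\sin^2(\vartheta/2)$. \qed
\end{proof}

The unmodified law also follows utilities that change continuously, although it
does not use their derivatives.

\begin{theorem}\label{th:vary}
Let the utilities be positive $C^1$ functions on $[0,\infty)$. Suppose that, for
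some $\eta\in(0,1)$, we have $k^2\ge16\pi/\eta$ and
\begin{equation}\label{eq:margin}
|\dot\xi_i-\dot\xi_j|\le(1-\eta)(\hat a_i+\hat a_j)\qquad\text{for all }i,j,t .
\end{equation}
Then \eqref{eq:law} preserves the order of the robots, and
\[
|\Delta_i(t)-f_i(t)|\le\frac{8\pi}{k^2}f_i(t)\qquad
\text{for all $i$ and all }t\ge\frac{2\pi}{\eta\amin}.
\]
\end{theorem}

\begin{proof}
At an index minimizing $\Delta_l/w_l$ we still have $\dot\Delta_i\ge0$. Hence the
logarithm of this minimum decreases at rate at most $\max_l|\dot w_l|/w_l$, and no
gap vanishes in finite time. Take $\beta=\alpha$ in \eqref{eq:D}. The function
$\psi$ is $2\pi$-Lipschitz, and $2\pi\alpha^2\le\eta/2$. While $D>0$,
\eqref{eq:pair} and \eqref{eq:margin} give
\[
\dot D\le-(\hat a_i+\hat a_j)+(1+2\pi\alpha^2)|\dot\xi_i-\dot\xi_j|\le-\eta\amin .
\]
Since $D(0)<2\pi$, we have $D=0$ from time $2\pi/(\eta\amin)$ on. Then
$|\Delta_i-f_i|=|y_{i^+}-y_i|\le\alpha^2\psi(f_i)\le2\pi\alpha^2f_i$. \qed
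\end{proof}

\begin{remark}
Any controller that tracks the spacing exactly under \eqref{eq:limits} needs
$|\dot\xi_i-\dot\xi_j|\le a_i+a_j$. With a fine ladder and a small $\eta$,
condition \eqref{eq:margin} comes arbitrarily close to this necessary condition.
\end{remark}

\section{Quantitative Results and Analysis}\label{sec4}

Two simple designs serve as references. The ladder $(\amin,\amax)$ slows every
robot to $\amin$ and has $R(b)=\kappa$. At the other extreme, take $m$ equal
ratios $A=\kappa^{1/m}$, so that the rounding disappears as $m\to\infty$. Summing
\eqref{eq:R} gives
\begin{equation}\label{eq:fine}
R(b)=1+(1+A)\Bigl[\Bigl(\frac{2A}{1+A}\Bigr)^m-1\Bigr]
\longrightarrow2\sqrt\kappa-1 .
\end{equation}

\subsection{The Optimal Ratio}

The limit \eqref{eq:fine} is optimal only for moderately heterogeneous teams. For
large $\kappa$, the optimal ratio grows more slowly than every positive power of
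$\kappa$.

\begin{theorem}\label{th:value}
We have $R^*(\kappa)=2\sqrt\kappa-1$ for $1\le\kappa\le4$, and
$R^*(\kappa)<2\sqrt\kappa-1$ for $\kappa>4$. As $\kappa\to\infty$,
\[
R^*(\kappa)=\bigl(\sqrt{\log_2\kappa}+O(1)\bigr)\,2^{\sqrt{2\log_2\kappa}} .
\]
\end{theorem}

\begin{proof}
Put $S(\kappa)=2(\sqrt\kappa-1)$. If $b$ is obtained from a ladder $b'$ by adding
a bottom step of ratio $A$, then $R(b)-1=A-1+\frac{2A}{1+A}(R(b')-1)$. Direct
expansion gives
\begin{equation}\label{eq:identity}
A-1+\frac{2A}{1+A}S(\kappa')-S(A\kappa')
=(\sqrt A-1)^2\Bigl(1-\frac{\sqrt A}{1+A}S(\kappa')\Bigr).
\end{equation}
This is nonnegative for $\kappa'\le4$. Induction on the number of steps, starting
from $\kappa'=1$, shows that $R(b)\ge1+S(\kappa)$ for $\kappa\le4$. With
\eqref{eq:fine}, this proves the first claim. If $\kappa>4$, take $A>1$ close to
$1$ and $\kappa'=\kappa/A$. Then \eqref{eq:identity} is negative, and a
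sufficiently fine ladder $b'$ proves the second claim.

Let $s=\sqrt{2\log_2\kappa}$. It remains to show that
$R^*(\kappa)=(s+O(1))2^{s-1/2}$.

\emph{Upper bound.}
Let $m$ be the largest integer with $m(m-1)\le s^2$, so that $|m-s|\le1$. Put
$\lambda=\kappa^{1/m}2^{(m-1)/2}$ and $A_j=\lambda2^{-j}$ for $0\le j<m$. These
ratios are at least $1$ and have product $\kappa$. Therefore
\[
R^*(\kappa)\le1+\sum_{j<m}(A_j-1)2^j\le m\lambda
=m\,2^{s-1/2+(m-s)^2/(2m)}=(s+O(1))2^{s-1/2}.
\]

\emph{Lower bound.}
Write $\ell=\ln2$, $d(x)=\ln\frac{2e^x}{1+e^x}$ and $\Phi(x,v)=x-(e^x-1)e^{-v}$
for $x\ge0$. The function $d$ is increasing and concave, with $d(0)=0$,
$d'(0)=1/2$ and $\ell-e^{-x}\le d(x)<\ell$.

If $v\le0$, then $\Phi(x,v)\le0$. If $v>0$, the maximum of $\Phi(\cdot,v)$ is
$x_v=v-1+e^{-v}>0$, and
\[
\Phi(x,v)\le\min\{x,x_v\}\le d(x)\frac{x_v}{d(x_v)}
\le\frac{d(x)}\ell\bigl(v-1+C_0e^{-v/2}\bigr)
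\]
for an absolute constant $C_0\ge2$. The last step holds because
$\ell x_v/d(x_v)$ is bounded for bounded $v$ and equals $v-1+O(ve^{-v})$ for large
$v$. Since $d(x)<\ell$, it follows that
\begin{equation}\label{eq:int}
\Phi(x,v)\le\int_{v-d(x)}^v\chi(u)\,du,\qquad
\chi(u)=\frac{u-1+C_0e^{-u/2}}{\ell}+\frac12>0 .
\end{equation}
Take any ladder of ratio $\kappa$. Put $v_0=\ell(s-1/2)$ and
$v_{j+1}=v_j-d(\ln A_j)$. By \eqref{eq:R},
\[
\sum_j\Phi(\ln A_j,v_j)=\ln\kappa-(R(b)-1)e^{-v_0}.
\]
The intervals $[v_{j+1},v_j]$ with $v_j>0$ do not overlap and lie in
$[-\ell,v_0]$. By \eqref{eq:int}, the sum is at most
\[
\int_{-\ell}^{v_0}\chi(u)\,du
=\frac{v_0^2}{2\ell}+\Bigl(\frac12-\frac1\ell\Bigr)v_0+O(1)=\ln\kappa-s+O(1).
\]
Thus $R(b)\ge(s-O(1))2^{s-1/2}$, uniformly in $b$. \qed
\end{proof}

\subsection{Examples and Comparison}

Table~\ref{tab} evaluates \eqref{eq:R} for some short ladders. If the speed limits
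differ by at most a factor of two, for example, two speed levels already guarantee
$T\le1.9\,T^*+\varepsilon_k$ for a team of any size.

\begin{table}[htb]
\centering
\caption{The factor in \eqref{eq:main} for some ladders, and the limit
\eqref{eq:fine} without rounding. The ladders have not been optimized.}
\label{tab}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{cccc}
\toprule
$\kappa$ & $b/\amin$ & $R(b)$ & $2\sqrt\kappa-1$\\
\midrule
2 & $(1,\sqrt2,2)$ & 1.90 & 1.83\\
4 & $(1,2,4)$ & 3.33 & 3\\
64 & $(1,4,8,16,32,64)$ & 14.37 & 15\\
1024 & $(1,16,128,512,1024)$ & 44.57 & 63\\
\bottomrule
\end{tabular}
\end{table}

Under the law of \cite{yao} with constant utilities, the spacing error obeys a
linear differential equation. A nonzero error therefore never vanishes in finite
time. With equal utilities its slowest mode decays at rate
$k_\varphi(1-\cos(2\pi/n))$, which is of order $k_\varphi/n^2$. Our bounds do not
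involve $n$, because the division by $\Delta_{i^-}\Delta_i$ in \eqref{eq:e} raises
the effective gain as the gaps shrink. The speeds remain bounded, but the
sensitivity to measurement errors grows. All results here assume continuous time
and exact measurements.

\section{Concluding Remarks and Future Work}\label{sec5}

With constant utilities, the utility-based formation can be reached exactly under
heterogeneous speed limits by time $R^*(\kappa)T^*+\varepsilon$. No monotone local
law improves the factor $R^*(\kappa)$ over all teams. The factor is approached by
rounding the speed limits down to a ladder, and it does not depend on the size of
the team.

The lower bound does not cover laws that have memory, are not monotone, or use the
speed limits of the neighbours. It would be interesting to know how much each of
these freedoms gains. The effects of sampling and measurement noise also remain to
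be analysed.

\end{document}
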